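# MINIMAX ROBUST ESTIMATION IN VARYING-COEFFICIENT ADDITIVE MODELS WITH STRONG OR WEAK COVARIATE EFFECTS

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a varying-coefficient additive model, a coefficient function $\alpha_k$ is seen only through its product with an additive function $\beta_k$. We find the minimax $L_2$ rate for $\alpha_k$ at every size $\sigma\le1$ of $\beta_k$ and for every allocation of visits to $n$ subjects. The loss is convex, the components are Lipschitz or smoother, and the design density is bounded above and below. The worst case is taken over covariate and error processes. If $\beta_k$ has smoothness $r$, the rate available with $\beta_k$ known remains attainable down to $\sigma\asymp n^{-r/(2r+1)}$. Below this level a slower rate holds, and $\alpha_k$ can be estimated consistently if and only if $\sigma n^{2r/(4r+1)}\to\infty$. An explicit estimator, which uses the constants of the model class but not $\sigma$, attains the rate in all regimes without logarithmic loss. For fixed nonzero components, its error bound is never of larger order than that of Hu, Huang and You (2021), and can be polynomially smaller. We also give minimax rates for the remaining components.

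*Key words and phrases:* Longitudinal data, marginal integration, minimax rate, robust estimation, varying-coefficient additive model, weak identification.

## 1. Introduction

Longitudinal and functional data consist of $n$ independent subjects, the $i$th of which is measured $n_i$ times. The accuracy with which a curve can be recovered depends on both $n$ and the $n_i$. For the mean function, Cai and Yuan (2011) found the minimax transition from a nonparametric to a parametric rate, and Zhang and Wang (2016, 2018) studied general sampling plans and subject weights. Robust versions were developed by Kalogridis and Van Aelst (2023) and Kalogridis, Nagy and Cavazzutti (2026).

To include covariates, Zhang and Wang (2015) introduced the varying-coefficient additive model (VCAM), with regression function
$$
m(t,\mathbf x)=\alpha_0(t)+\sum_{k=1}^p\alpha_k(t)\beta_k(x_k). \tag{1.1}
$$
Zhang, Zhong and Wang (2020) allowed longitudinal covariates, and Hu, Huang and You (2020) studied local linear estimators in an extended model. The work closest to ours is Hu, Huang and You (2021). For components of common smoothness $r$, their Theorems 1 and 2 bound the squared $L_2$ errors of spline M-estimators of $\beta_k$ and $\alpha_k$ by
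$$
O_p\Big(K^{-2r}+\frac{K}{n\bar N_{\rm H}}+\frac1n\Big). \tag{1.2}
$$
Here $\bar N_{\rm H}$ is the harmonic mean of the $n_i$, and the number of knots $K$ is subject to several growth conditions.

As far as we know, existing rates for the VCAM treat the components as fixed. However, $\alpha_k$ is not identified when $\beta_k=0$, so (1.2) cannot hold uniformly in $\beta_k$. It also does not say how strong an effect must be for the oracle property to hold, that is, for $\alpha_k$ to be estimable as well as if $\beta_k$ were known.

We answer these questions under the assumptions in Appendix A. Let $\beta_k$ have smoothness $r_k\ge1$ and centered $L_2$ norm $\sigma_k\le1$, and let $\alpha_k$ have smoothness $s_k\ge1$. In the worst case over covariate and error processes, the minimax squared error for $\alpha_k$ has order
$$
1\wedge\min_{K\ge1}\Big\{K^{-2s_k}+\frac{K}{\kappa_k\sum_i\min(n_i,K)}\Big\},
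\qquad \kappa_k=\min\big(\sigma_k^2,\ n\sigma_k^{4+1/r_k}\big). \tag{1.3}
$$
For fixed $\beta_k\ne0$, this sharpens (1.2). For small $\beta_k$, it has two transitions. The oracle property is lost at the first, and consistency at the second. Between them, $\alpha_k$ is estimable although $\beta_k$ cannot be estimated with vanishing relative error. Our estimator attains (1.3) without knowing $\sigma_k$ and comes with an observable error bound of the same order.

Several parts of this picture have precedents. Cai and Zhang (2018) showed that one singular subspace of a noisy rectangular matrix can be estimable when the other is not. Our second transition is the detection boundary of nonparametric testing (Ingster and Suslina (2003)). For least squares in additive models with independent observations, Wahl (2014) obtained rates governed by the smoothness of the target component alone.

The estimator combines a sieve stochastic gradient method (cf. Zhang and Simon (2022)), one-step M-estimation (Bickel (1975)), and marginal integration (Linton and Nielsen (1995)). It replaces inverse densities by balancing weights, as in Hirshberg and Wager (2021). The weights are predictable, as in Deshpande et al. (2018), and we analyze them by the argument of Blackwell (1956).

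Section 2 describes the model and the estimator. Section 3 states the results, Section 4 discusses tuning, and Section 5 concludes. The assumptions and proofs are in the Appendix.

## 2. Model and Estimation Method

### 2.1. Model assumptions

We observe
$$
y_{ij}=m(Z_{ij})+\varepsilon_{ij},\qquad Z_{ij}=(t_{ij},x_{ij1},\dots,x_{ijp})\in[0,1]^{p+1}, \tag{2.1}
$$
for $i\le n$ and $j\le n_i$, with $m$ as in (1.1) and $p$ fixed. The usual example is $x_{ijk}=X_{ik}(t_{ij})$ and $\varepsilon_{ij}=U_i(t_{ij})+e_{ij}$, where $U_i$ is a random trajectory and $e_{ij}$ is measurement error.

For $k\ge1$ we impose $\int_0^1\alpha_k=1$ and $\mathrm E\beta_k(x_{ijk})=0$. The errors are centered by $\mathrm E\{\phi(\varepsilon_{ij})\mid Z_{ij}\}=0$, where $\phi$ is the derivative of a given convex loss $\rho$. The constants $c_0\le1\le C_0$ below are those of Appendix A.

For functions, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to Lebesgue measure. The *strength* of the $k$th effect is
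$$
\sigma_k=\Big\|\beta_k-\int_0^1\beta_k\Big\|.
$$
It is within constant factors of the standard deviation of $\beta_k(x_{ijk})$.

We say that a coordinate $v$ of $z=(t,\mathbf x)$ has *exponent* $\theta\in[0,1]$ if
$$
P(v_{ij'}\in I\mid Z_{ij},\varepsilon_{ij})\le C_0|I|^\theta\quad\text{for all }i,\ j\neq j'\text{ and intervals }I. \tag{2.2}
$$
Time is assumed to have exponent one. Every covariate has exponent zero, including a time-invariant one. Put
$$
N(x)=\sum_{i=1}^n\min(n_i,x).
$$

### 2.2. Three-step estimation method

Order the subjects so that $n_1\ge\dots\ge n_n$. Let $\mathcal I_4=\{i:i\equiv1 \bmod 4\}$, and let $\mathcal I_1,\mathcal I_2,\mathcal I_3$ be the other residue classes. Each group has at least $\lfloor n/4\rfloor$ subjects, and $\sum_{i\in\mathcal I_4}\min(n_i,x)\ge N(x)/4$ for every $x\ge1$.

**Step I: Initial estimator of the regression function**

In the orthonormal Haar basis of $L_2[0,1]$, give the constant level zero, and give level $j\ge1$ to the functions whose support has length $2^{1-j}$. Let $\{e_\lambda\}$ be the distinct products of a Haar function of $t$ and a Haar function of one covariate. Write $|\lambda|$ for the sum of the two levels.

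Let $\mathbf e(z)$ collect the $e_\lambda(z)$ with $|\lambda|\le J_0=\lceil(\log_2n)/3\rceil$. Starting from $\mathbf c=0$, pass once through $i\in\mathcal I_1$ and update
$$
\mathbf c\leftarrow\operatorname{clip}\big[\mathbf c+\eta\,\phi\{y_{i1}-\mathbf c^\top\mathbf e(Z_{i1})\}\mathbf e(Z_{i1})\big],\qquad \eta=\frac{\log^2n}{n}.
$$
Here clip truncates $c_\lambda$ at $\pm A2^{-3|\lambda|/2}$, with $A=(p+1)C_0^2$. The final $\mathbf c$ gives $\tilde m=\mathbf c^\top\mathbf e$. Also, let $\hat f_k$ be the histogram density estimator based on $\{x_{i1k}:i\in\mathcal I_1\}$ with $\lceil\sqrt n\rceil$ equal bins.

**Step II: Robust estimators of marginal integrals**

Fix a coordinate $v$ with exponent $\theta$ and a bounded function $g$ of the other coordinates $z_{-v}$. This step estimates
$$
\mu(v)=\int m(z)g(z_{-v})\,dz_{-v}
$$
from a group $\mathcal I\ne\mathcal I_1$, using $K$ cells and a bandwidth $h$. Unless stated otherwise, $h=n^{-1/5}$, and $\theta=1$ when $v=t$. Define
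$$
\nu=\Big\{\sum_{i\in\mathcal I}\min(n_i,K^\theta)\Big\}^{-1},\qquad w_i=\nu\min(n_i,K^\theta),
$$
$$
\tilde\varepsilon_{ij}=y_{ij}-\tilde m(Z_{ij}),\qquad W_{ij}=\frac{\phi(\tilde\varepsilon_{ij}+h)-\phi(\tilde\varepsilon_{ij}-h)}{2h}.
$$
With $J_1=\lceil\log_2n\rceil$ and $\pi_\lambda=2^{-|\lambda|}(1+|\lambda|)^{-3}$, let
$$
\mathcal K(z,z')=\sum_{|\lambda|\le J_1}\pi_\lambda e_\lambda(z)e_\lambda(z').
$$

Fix an integer $d$ at least as large as all the smoothness indices. Let $\Psi_K$ consist of the orthonormal Legendre polynomials of degree at most $d$ on each of $K$ equal cells of $[0,1]$.

For each $\psi\in\Psi_K$, put $q(z)=\psi(v)g(z_{-v})$ and start from the function $D=0$. For each $i\in\mathcal I$ in turn, set
$$
\gamma_i(z)=-2c_0^{-2}|q(z)|\operatorname{sgn}D(z),
$$
and then update
$$
D\leftarrow D+w_i\Big\{\frac1{n_i}\sum_j\gamma_i(Z_{ij})W_{ij}\mathcal K(Z_{ij},\cdot)-\int q(z)\mathcal K(z,\cdot)\,dz\Big\}. \tag{2.3}
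$$
The function $D$ records the discrepancy between the weighted sample and integration against $q$, and $\gamma_i$ acts to reduce it. The estimator is
$$
\hat\mu=\sum_{\psi\in\Psi_K}\hat\mu_\psi\psi,\qquad
\hat\mu_\psi=\int q\tilde m+\sum_{i\in\mathcal I}\frac{w_i}{n_i}\sum_j\gamma_i(Z_{ij})\phi(\tilde\varepsilon_{ij}). \tag{2.4}
$$

**Step III: Estimators of the component functions**

Let $k\ge1$. If $v=t$ and $g=g(x_k)$ integrates to zero, then $\mu=\langle g,\beta_k\rangle\alpha_k$. To recover $\alpha_k$ we therefore need only a direction $g$ that is correlated with $\beta_k$, and this correlation may tend to zero.

(a) For $l=0,\dots,\lceil(2/5)\log_2n\rceil$, apply Step II to $\mathcal I_2$ with $v=x_k$, $\theta=0$, $g=1$, $K=2^l$ and $h=n^{-1/5}2^{l/4}$. Subtract from the result its integral and scale to unit norm, obtaining $g_l$. If the centered function vanishes, take $g_l(x)=\sqrt3(2x-1)$.

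(b) Apply Step II to $\mathcal I_3$ with $v=t$, $g=g_l(x_k)$ and $K=1$. Let $\hat a_l$ be the integral of the result. Choose $\hat l$ to maximize
$$
\hat a_l-\frac{2|l-l_*|}{\sqrt n},\qquad l_*=\frac{2\log_2n}{4r_k+1}. \tag{2.5}
$$
Put $\hat a=\hat a_{\hat l}$, and let $\hat K$ minimize $\hat a^2K^{-2s_k}+K/N(K)$ over positive integers $K$.

(c) Apply Step II to $\mathcal I_4$ with $v=t$, $g=g_{\hat l}(x_k)$ and $K=\hat K$, and put $\check a=\int\hat\mu$. Let $\hat\alpha_k$ be $\hat\mu/\check a$ truncated at $\pm C_0$, and let
$$
\hat R_k=1\wedge\Big\{\hat K^{-2s_k}+\frac{\hat K}{\check a^2N(\hat K)}\Big\}.
$$
If $\check a=0$, set $\hat\alpha_k=1$ and $\hat R_k=1$.

Each of the other components needs one application of Step II to $\mathcal I_4$. With $v=x_k$ and $g=1$, put $\hat\beta_k=\hat\mu-\int\hat\mu\hat f_k$. With $v=t$ and $g=\prod_k\hat f_k(x_k)$, put $\hat\alpha_0=\hat\mu$.

## 3. Asymptotic Results

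Let $\mathcal P$ be the class of models (2.1) satisfying Assumptions A1–A3, M1 and M2. We say that $A_n=O_p(B_n)$ *uniformly* if, for each $\epsilon>0$, there are $C_\epsilon$ and $n_\epsilon$ such that $P(A_n>C_\epsilon B_n)\le\epsilon$ for all $n\ge n_\epsilon$, all $(n_i)$, and all models in the class. Define
$$
R(s,\theta,\kappa)=1\wedge\min_{K\in\mathbb N}\Big\{K^{-2s}+\frac K{\kappa N(K^\theta)}\Big\},\qquad R(s,\theta,0)=1.
$$

For the lower bounds we suppose that $\phi$ takes both signs and that $\sup_u|\phi(u+1)-\phi(u)|<\infty$. We also take $c_0$ small enough and $C_0$ large enough, depending only on $\phi$ and $d$, so that $\mathcal P$ contains the Gaussian models used in the proofs.

### 3.1. Minimax rates for the varying-coefficient functions

Theorem 1 gives the rate of $\hat\alpha_k$ at all strengths simultaneously.

**Theorem 1.** *Let $1\le k\le p$ and $\kappa_k=\min(\sigma_k^2,n\sigma_k^{4+1/r_k})$. Uniformly over $\mathcal P$,*
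$$
\|\hat\alpha_k-\alpha_k\|^2=O_p(\hat R_k)\qquad\text{and}\qquad \hat R_k=O_p\{R(s_k,1,\kappa_k)\}.
$$

**Remark 1.** For fixed $\beta_k\ne0$, $\kappa_k$ is eventually a positive constant. Since $1/\min(n_i,K)\le1/n_i+1/K$, the inequality between arithmetic and harmonic means gives
$$
\frac K{N(K)}\le\frac K{n\bar N_{\rm H}}+\frac1n. \tag{3.1}
$$
Thus Theorem 1 yields (1.2) at its best $K$, with no growth conditions. It also replaces the common smoothness $r$ by $s_k$, even when all other components are merely Lipschitz.

The gap in (3.1) can be large. If half of the subjects have one visit and the others have $n$ visits, then (1.2) is at best $n^{-2r/(2r+1)}$, whereas Theorem 1 gives $1/n$. That suitable weights help in unbalanced plans was observed for the mean function by Zhang and Wang (2018).

**Remark 2.** The first assertion says that the $L_2$ ball about $\hat\alpha_k$ with squared radius $C_\epsilon\hat R_k$ has coverage at least $1-\epsilon$ for large $n$, however small $\beta_k$ is. By the second assertion and Theorem 2 below, this radius adapts to $\sigma_k$ at the minimax rate.

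**Theorem 2.** *Let $0<\sigma\le1$ and $\kappa=\min(\sigma^2,n\sigma^{4+1/r_k})$, and let $\mathcal P_\sigma$ be the subclass of $\mathcal P$ with $\sigma_k=\sigma$. There is $c>0$, independent of $n$, $(n_i)$ and $\sigma$, such that the following hold.*

(i) *Every estimator $\tilde\alpha$ satisfies*
$$
\sup_{\mathcal P_\sigma}P\big\{\|\tilde\alpha-\alpha_k\|^2\ge cR(s_k,1,\kappa)\big\}\ge1/7 .
$$

(ii) *If all components other than $\alpha_k$ are known, then* (i) *holds with $\sigma^2$ in place of $\kappa$, and the rate $R(s_k,1,\sigma^2)$ is attained.*

(iii) *If $n\sigma^{2+1/r_k}\le c$, then every estimator $\tilde\beta$ satisfies*
$$
\sup_{\mathcal P_\sigma}P(\|\tilde\beta-\beta_k\|\ge c\sigma)\ge1/7.
$$

When all $n_i$ equal $\bar n$, we have $K/N(K)\asymp K/(n\bar n)+1/n$. Minimizing over $K$ gives the following.

**Corollary 1.** *Let $n_i=\bar n$, $r=r_k$ and $s=s_k$. The minimax rate for the squared error in estimating $\alpha_k$ over $\mathcal P_\sigma$ is*
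$$
\begin{cases}
(n\bar n\sigma^2)^{-\frac{2s}{2s+1}}+(n\sigma^2)^{-1}, & n^{-\frac r{2r+1}}\le\sigma\le1,\\[4pt]
(n^2\bar n\sigma^{4+1/r})^{-\frac{2s}{2s+1}}+(n^2\sigma^{4+1/r})^{-1}, & n^{-\frac{2r}{4r+1}}\le\sigma\le n^{-\frac r{2r+1}},\\[4pt]
1, & \sigma\le n^{-\frac{2r}{4r+1}}.
\end{cases}
$$

**Remark 3.** The first line is the oracle rate of Theorem 2(ii). The second is of larger order than the oracle rate when $\sigma=o(n^{-r/(2r+1)})$. In these two regimes, the boundary between sparse and dense data is $\bar n\asymp(n\kappa)^{1/(2s)}$, so it depends on the strength of the effect.

For an arbitrary plan, $n\le N(K)\le nK$. Hence $R(s,1,\kappa)\to0$ if and only if $n\kappa\to\infty$, that is, if and only if $\sigma n^{2r/(4r+1)}\to\infty$.

### 3.2. Minimax rates for the additive and trend functions

Weak effects do not slow the estimation of $\beta_k$ or $\alpha_0$.

**Theorem 3.** (i) *Uniformly over $\mathcal P$ and over the number of cells $K$,*
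$$
\|\hat\alpha_0-\alpha_0\|^2=O_p\{K^{-2s_0}+K/N(K)\}.
$$
*Uniformly over $K$ and the subclass in which $x_k$ has exponent $\theta$,*
$$
\|\hat\beta_k-\beta_k\|^2=O_p\{K^{-2r_k}+K/N(K^\theta)\}.
$$

(ii) *The optimized rates $R(s_0,1,1)$ and $R(r_k,\theta,1)$ are minimax over these classes, in the sense of Theorem* 2(i). *For $\theta=0$, the lower bound holds with time-invariant covariates.*

**Remark 4.** For $\theta=1$, Theorem 3 and (3.1) give (1.2) for $\beta_k$. Some condition on the covariate path is necessary for (1.2) to hold uniformly. With time-invariant covariates, the minimax rate for $\beta_k$ is $n^{-2r_k/(2r_k+1)}$, however large the $n_i$ are. Theorem 1 needs no such condition.

### 3.3. Quantile regression

Let $\rho(u)=|u|+(2\tau-1)u$ with $0<\tau<1$, and assume the following.

(Q1) $P(\varepsilon_{ij}\le0\mid Z_{ij})=\tau$.

(Q2) On a fixed neighborhood of zero, $\varepsilon_{ij}$ has a conditional density $p_{ij}(u\mid z)$ with $|p_{ij}(u\mid z)-p_{ij}(0\mid z)|\le C|u|$. Moreover, $p_{ij}(0\mid z)$ is uniformly bounded away from zero and infinity.

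Here $\phi(u)=2\tau-2\cdot\mathbf 1(u<0)$ is bounded. The difference $\phi(\varepsilon_{ij}+u)-\phi(\varepsilon_{ij})$ equals $2\operatorname{sgn}(u)$ when $\varepsilon_{ij}$ lies between $0$ and $-u$, and vanishes otherwise. Therefore M1 and M2 hold with $\varpi_{ij}(z)=2p_{ij}(0\mid z)$ and suitable constants.

**Corollary 2.** *Under* A1–A3, Q1 *and* Q2, *Theorems* 1 *and* 3(i) *hold for the $\tau$th quantile estimators. No moment of the errors is required.*

## 4. Implementation Issues

- **Computation.** Steps I and II are explicit recursions. They involve no matrix inversion and no estimate of the joint design density.
- **Constants.** The method uses $c_0$ and $C_0$. Conservative values affect only the constants in the rates.
- **Smoothness.** The estimator $\hat\alpha_k$ uses $s_k$ in choosing $\hat K$. Apart from the requirement $d\ge r_k$, it uses $r_k$ only in $l_*$. If $l_*$ is replaced by any number in $[0,(2/5)\log_2n]$, Theorem 1 remains valid whenever $n\kappa_k/\log^2n\to\infty$; see the end of Section B.3.

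## 5. Conclusion

The strength of a covariate effect enters the minimax rate for its coefficient function through the factor $\kappa_k$ in (1.3). This factor determines when the oracle property holds and when consistent estimation is possible. One robust estimator attains the rate at all strengths and for all sampling plans.

The results concern $L_2$ error and convex losses. We have not derived limit distributions, optimized constants, or studied the estimator numerically. The lower bound in Theorem 2 uses time-invariant covariates and error trajectories with bounded variance but no uniform smoothness. Faster rates may be possible in smaller classes.

## Appendix

## A. Assumptions

For $s\ge1$, let $\Sigma(s)$ be the set of functions on $[0,1]$ whose derivatives of orders $0,\dots,\lceil s\rceil-1$ are bounded by $C_0$, the last being Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant $C_0$.

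- Basic assumptions.

(A1) The subjects are independent, and the $n_i\ge1$ are nonrandom. All $Z_{ij}$ have the same density $f$ on $[0,1]^{p+1}$, with $c_0\le f\le C_0$.

(A2) Time has exponent one in the sense of (2.2).

(A3) $\alpha_k\in\Sigma(s_k)$ for $0\le k\le p$ and $\beta_k\in\Sigma(r_k)$ for $1\le k\le p$, with all $s_k,r_k\ge1$. The identification conditions of Section 2.1 hold.

- Assumptions on the loss function.

(M1) The function $\phi$ is nondecreasing. With $G_{ij}(u\mid z)=\mathrm E\{\phi(\varepsilon_{ij}+u)\mid Z_{ij}=z\}$, there is $\varpi_{ij}(z)\in[c_0,C_0]$ such that
$$
|G_{ij}(u\mid z)-\varpi_{ij}(z)u|\le C_0u^2\quad\text{for }|u|\le c_0.
$$

(M2) $\mathrm E\{\phi^2(\varepsilon_{ij})\mid Z_{ij}\}\le C_0$. For $|u|\le c_0$,
$$
\mathrm E[\{\phi(\varepsilon_{ij}+u)-\phi(\varepsilon_{ij})\}^2\mid Z_{ij}]\le C_0|u|,\qquad \sup_y|\phi(y+u)-\phi(y)|\le C_0.
$$

**Remark 5.** Suppose that the visit times, covariate processes and errors $(U_i,e_{ij})$ are mutually independent. Then these conditions follow, after rescaling, from Assumptions A1–A4, M1 and M2 of Hu, Huang and You (2021). We do not use their eigenvalue condition A5, and we allow the errors to depend on the covariates. Neither $f$ nor $\varpi_{ij}$ need be continuous.

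## B. Proofs

The constants $c$ and $C$ depend only on $p$, $d$, $c_0$, $C_0$ and the smoothness indices, and in the lower bounds also on $\phi$. Let $\Pi_K$ be the orthogonal projection onto the span of $\Psi_K$. It preserves integrals, and Taylor's theorem gives
$$
\|u-\Pi_Ku\|\le C_0K^{-s}\quad\text{for }u\in\Sigma(s),\ s\le d. \tag{B.1}
$$

### B.1. The initial estimator

Let $\mathcal H$ be the span of $\{e_\lambda:|\lambda|\le J_1\}$, with $\|\sum c_\lambda e_\lambda\|_{\mathcal H}^2=\sum c_\lambda^2/\pi_\lambda$. Its reproducing kernel is $\mathcal K$. Put $\Delta=m-\tilde m$, and let $\Delta'$ be the $L_2$ projection of $\Delta$ onto $\mathcal H$.

**Lemma 1.** *We have $\sup_z\mathcal K(z,z)\le C$. For large $n$, there is an event $\mathcal E$, determined by $\mathcal I_1$, with $P(\mathcal E^c)\le C/\log n$, on which*
$$
\|\Delta\|\le n^{-3/10},\quad\|\Delta\|_\infty\le n^{-1/5},\quad\|\Delta'\|^2_{\mathcal H}\le n^{-3/10},\quad\|\Delta-\Delta'\|_\infty\le n^{-1/2}.
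$$

*Proof.* The $e_\lambda$ are orthonormal. There are at most $p(J+1)2^J$ of level $J$, each bounded by $2^{J/2}$, and at most $p(J+1)$ of these are nonzero at any point. This bounds $\mathcal K(z,z)$ and gives $\sum_{|\lambda|\le J}e_\lambda^2\le CJ2^J$ for $J\ge1$.

Every component is bounded by $C_0$ and is $C_0$-Lipschitz, so its Haar coefficients of level $j$ are at most $C_02^{-3j/2}$ in absolute value. Hence $m=\sum c^*_\lambda e_\lambda$ with $|c_\lambda^*|\le A2^{-3|\lambda|/2}$.

If $u=\sum c_\lambda e_\lambda$ with $|c_\lambda|\le2A2^{-3|\lambda|/2}$, the preceding counts give, for every $J\ge1$,
$$
\begin{gathered}
\Big\|\sum_{|\lambda|>J}c_\lambda e_\lambda\Big\|_\infty\le CJ2^{-J},\qquad
\|u\|_\infty\le C(J2^J)^{1/2}\|u\|+CJ2^{-J},\\
\sum_\lambda c_\lambda^2/\pi_\lambda\le CJ^32^J\|u\|^2+CJ^42^{-J}.
\end{gathered} \tag{B.2}
$$
In particular, $m$ and all the iterates in Step I are uniformly bounded.

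For real $x$ in any fixed bounded interval,
$$
xG_{ij}(x\mid z)\ge cx^2,\qquad|G_{ij}(x\mid z)|\le C|x|,\qquad \mathrm E\{\phi^2(\varepsilon_{ij}+x)\mid Z_{ij}\}\le C. \tag{B.3}
$$
The first two inequalities follow from M1 for $|x|\le c_0/(2C_0)$. They extend to the whole interval by monotonicity and the bounded increments in M2. The third follows from M2.

Consider one update, at subject $i$. Write $\mathbf d=\mathbf c^*-\mathbf c$ on the levels up to $J_0$, $u=m-\mathbf c^\top\mathbf e$, and $u_0=\sum_{|\lambda|>J_0}c_\lambda^*e_\lambda$. Clipping does not increase the distance to $\mathbf c^*$, so
$$
|\mathbf d_{\rm new}|^2\le|\mathbf d|^2-2\eta\,\phi(\varepsilon_{i1}+u)(u-u_0)+\eta^2\phi^2(\varepsilon_{i1}+u)|\mathbf e|^2,
$$
with the functions evaluated at $Z_{i1}$. By A1, (B.3) and $\|u\|\ge|\mathbf d|$,
$$
\mathrm E|\mathbf d_{\rm new}|^2\le(1-c\eta)\mathrm E|\mathbf d|^2+C\eta\|u_0\|^2+C\eta^2J_02^{J_0}.
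$$
Iterating over $\mathcal I_1$ gives
$$
\mathrm E\|\Delta\|^2\le C\big(e^{-c\log^2n}+\|u_0\|^2+\eta J_02^{J_0}\big)\le Cn^{-2/3}\log^3n.
$$

Take $\mathcal E=\{\|\Delta\|\le n^{-1/3}\log^2n\}$ and apply Markov's inequality. On $\mathcal E$, the second bound in (B.2) with $2^J\asymp n^{2/9}$ gives $\|\Delta\|_\infty\le Cn^{-2/9}\log^3n$. The third with $J=J_0$ gives $\|\Delta'\|_{\mathcal H}^2\le Cn^{-1/3}\log^7n$. The first with $J=J_1$ gives $\|\Delta-\Delta'\|_\infty\le Cn^{-1}\log n$. ∎

### B.2. Marginal integrals

**Lemma 2.** *In Step II, let $g$ and $K$ be determined by the groups preceding $\mathcal I$, and condition on those groups. Suppose that $\mathcal E$ holds, $n$ is large, and $n^{-1/5}\le h\le2n^{-1/10}$. Then $\hat\mu=\Pi_K\mu+M+S$, where, for every nonrandom $u\in L_2[0,1]$,*
$$
\mathrm E\|M\|^2\le C\|g\|^2K\nu,\qquad \mathrm E\langle M,u\rangle^2\le C\|g\|^2\|u\|^2\sum_iw_i^2,
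$$
$$
\mathrm E\|S\|^2\le C\|g\|^2\big(K\nu\,n^{-3/10}h^{-1}+h^2n^{-3/5}\big).
$$
*In particular, for $h=n^{-1/5}$,*
$$
\mathrm E\|\hat\mu-\Pi_K\mu\|^2\le C\|g\|^2K\nu. \tag{B.4}
$$

*Proof.* **Linearization.** We have $\tilde\varepsilon_{ij}=\varepsilon_{ij}+\Delta(Z_{ij})$ and $|\Delta|\le h$. By M1 and M2,
$$
|\mathrm E(W_{ij}\mid Z_{ij})-\varpi_{ij}(Z_{ij})|\le Ch,\qquad \mathrm E(W_{ij}^2\mid Z_{ij})\le C/h.
$$
In particular, $\mathrm E(W_{ij}\mid Z_{ij})\ge c_0/2$ for large $n$.

Put $\xi_{ij}=\phi(\tilde\varepsilon_{ij})-W_{ij}\Delta'(Z_{ij})$ and $b=h|\Delta|+n^{-1/2}$. The conditional mean of $\xi_{ij}$ is $\varpi_{ij}(\Delta-\Delta')+O(\Delta^2+h|\Delta'|)$. Therefore
$$
|\mathrm E(\xi_{ij}\mid Z_{ij})|\le Cb(Z_{ij}),\qquad \mathrm E(\xi_{ij}^2\mid Z_{ij})\le C,\qquad \|b\|^2\le Ch^2n^{-3/5}. \tag{B.5}
$$

**A second moment bound.** Fix $\psi\in\Psi_K$ with cell $I$, so that $\|q\|=\|g\|$. Let $\chi_{ij}$ be a function of $(Z_{ij},\varepsilon_{ij})$ with $\mathrm E(\chi_{ij}^2\mid Z_{ij})\le V$. By the Cauchy–Schwarz inequality,
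$$
\Big(\frac1{n_i}\sum_j|q(Z_{ij})\chi_{ij}|\Big)^2\le\frac1{n_i^2}\sum_{j,j'}\mathbf 1(v_{ij'}\in I)\,q^2(Z_{ij})\chi_{ij}^2.
$$
By (2.2), the right side has expectation at most $CV\|g\|^2(n_i^{-1}+K^{-\theta})$. Since $\sum_iw_i^2/\min(n_i,K^\theta)=\nu$,
$$
\sum_iw_i^2\,\mathrm E\Big(\frac1{n_i}\sum_j|q(Z_{ij})\chi_{ij}|\Big)^2\le CV\|g\|^2\nu. \tag{B.6}
$$

**The discrepancy.** Condition also on the subjects of $\mathcal I$ before $i$. By the reproducing property, the expected $\mathcal H$ inner product of the current $D$ with its increment in (2.3) is at most
$$
w_i\Big\{-\frac2{c_0^2}\cdot\frac{c_0}2\cdot c_0\int|q||D|-\int qD\Big\}\le0.
$$
Thus the final $\mathrm E\|D\|_{\mathcal H}^2$ is at most the sum of the expected squared norms of the increments. Use the bound on $\mathcal K(z,z)$, inequality (B.6) with $\chi_{ij}=W_{ij}$, and $(\int|q|)^2\le\|g\|^2/K$. This gives
$$
\mathrm E\|D\|_{\mathcal H}^2\le C\|g\|^2\nu/h. \tag{B.7}
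$$

**Decomposition.** By (2.3) and (2.4), with $D$ at its final value,
$$
\hat\mu_\psi-\langle\mu,\psi\rangle=\sum_i\frac{w_i}{n_i}\sum_j\gamma_i(Z_{ij})\xi_{ij}+\langle D,\Delta'\rangle_{\mathcal H}-\int q(\Delta-\Delta').
$$
Let $M_\psi$ be the first sum with each subject's term centered at its conditional mean given the earlier subjects. Let $S_\psi$ be everything else. Put $M=\sum M_\psi\psi$ and $S=\sum S_\psi\psi$.

The function $\gamma_i$ depends only on earlier subjects, and $|\gamma_i|\le C|q|$. Orthogonality of martingale differences and (B.6) give $\mathrm EM_\psi^2\le C\|g\|^2\nu$. By (B.5),
$$
|S_\psi|\le\|D\|_{\mathcal H}\|\Delta'\|_{\mathcal H}+C\|g\|\,\|b\,\mathbf 1(v\in I)\|.
$$
Each of the $K$ cells carries $d+1$ basis functions. Summing squares and using (B.7) and Lemma 1 proves the bounds on $\mathrm E\|M\|^2$ and $\mathrm E\|S\|^2$.

Next, $\langle M,u\rangle$ is the same centered sum with $\gamma_i$ replaced by $\Gamma_i=\sum_\psi\langle u,\psi\rangle\gamma_{i,\psi}$, where $\gamma_{i,\psi}$ is the weight built for $\psi$. The cells are disjoint, so $\|\Gamma_i\|^2\le C\|u\|^2\|g\|^2$. By Jensen's inequality, the $i$th term has second moment at most $Cw_i^2\|u\|^2\|g\|^2$.

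Finally, (B.4) follows because $K\nu\ge1/n$. ∎

### B.3. Proof of Theorem 1

We work on $\mathcal E$ and drop the subscript $k$. Put $a_l=\langle g_l,\beta\rangle$ and $a=a_{\hat l}$.

**The observable bound.** In Step III(c), $\mu=a\alpha$. Let $F=\hat\mu-a\Pi_{\hat K}\alpha$. By (B.4),
$$
\|F\|^2=O_p\{\hat K/N(\hat K)\}. \tag{B.8}
$$
Since $\check a=a+\int F$,
$$
\hat\mu-\check a\alpha=\check a(\Pi_{\hat K}\alpha-\alpha)+F-\Big(\int F\Big)\Pi_{\hat K}\alpha.
$$
Hence, for $\check a\ne0$,
$$
\|\hat\mu/\check a-\alpha\|\le C_0\hat K^{-s}+(1+C_0)\|F\|/|\check a|.
$$
Truncation does not increase the error, and always $\|\hat\alpha-\alpha\|\le2C_0$. This proves the first assertion.

For the second, fix $\epsilon>0$ and write $R=R(s,1,\kappa)$. Since $\hat R\le1$, it suffices to treat $R<\eta_\epsilon$, where $\eta_\epsilon<1$ is a constant that we may take as small as needed. In this case $n\kappa>1/\eta_\epsilon$, because $K/N(K)\ge1/n$.

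**One candidate direction is good.** Let $L=2^{l_0}$ be the least power of two with $L\ge(2C_0/\sigma)^{1/r}$. Then $\sigma^{-1/r}\le L\le C\sigma^{-1/r}$. Since $n^2\sigma^{4+1/r}\ge n\kappa$ is large,
$$
L\le n^{2/(4r+1)}\le n^{2/5}.
$$
So $l_0$ is among the candidates, and $l_0\le l_*$. For either value of the minimum defining $\kappa$, we have $n^2\sigma^{4+1/r}\le C(n\kappa)^2$. Consequently,
$$
0\le l_*-l_0\le\frac{\log_2(n^2\sigma^{4+1/r})}{4r+1}\le C\log(n\kappa). \tag{B.9}
$$

In Step III(a), $\mu$ equals $\beta$ plus a constant, and $w_i=\nu\asymp1/n$. With $h=n^{-1/5}L^{1/4}$, Lemma 2 gives $\mathrm E\|M\|^2\le CL/n$ and
$$
\mathrm E\|S\|^2\le C\big(L^{3/4}n^{-11/10}+L^{1/2}n^{-1}\big)\le C\sqrt L/n,
$$
where the last step uses $L\le n^{2/5}$.

Let $\beta^\circ=\beta-\int\beta$ and $\tilde g=\hat\mu-\int\hat\mu$. Then
$$
\langle\tilde g,\beta\rangle=\|\Pi_L\beta^\circ\|^2+\langle M+S,\beta^\circ\rangle.
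$$
The first term is at least $3\sigma^2/4$, by (B.1) and the choice of $L$. The second has second moment at most $C\sigma^2\sqrt L/n$, by the bounds on $\langle M,u\rangle$ and $S$. Therefore
$$
P\{\langle\tilde g,\beta\rangle<\sigma^2/2\}\le\frac{C\sqrt L}{n\sigma^2}\le\frac C{\sqrt{n\kappa}}.
$$
Also, $\mathrm E\|\tilde g\|^2\le C(\sigma^2+L/n)\le C\sigma^4/\kappa$. By Markov's inequality, there is $c_\epsilon>0$ such that, once $\eta_\epsilon$ is small,
$$
a_{l_0}=\langle\tilde g,\beta\rangle/\|\tilde g\|\ge c_\epsilon\sqrt\kappa \tag{B.10}
$$
with probability at least $1-\epsilon$.

**The selected direction is good.** By (B.4) with $K=1$, $\mathrm E(\hat a_l-a_l)^2\le C/n$. For $y\ge1$, Chebyshev's inequality shows that
$$
|\hat a_l-a_l|\le\frac{y+|l-l_*|}{\sqrt n}\quad\text{for all }l \tag{B.11}
$$
outside an event of probability at most $C\sum_l(y+|l-l_*|)^{-2}\le C/y$. Fix $y$ so that this is at most $\epsilon$.

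By (2.5) and (B.9)–(B.11), for small $\eta_\epsilon$,
$$
\hat a-\frac{2|\hat l-l_*|}{\sqrt n}\ \ge\ a_{l_0}-\frac{y+3|l_0-l_*|}{\sqrt n}\ \ge\ \frac{c_\epsilon\sqrt\kappa}2\ \ge\ \frac{2y}{\sqrt n}. \tag{B.12}
$$
Thus $\hat a\ge c_\epsilon\sqrt\kappa/2$. Applying (B.11) at $\hat l$ also gives $|\hat a-a|\le\hat a/2$.

**Conclusion.** By the definition of $\hat K$,
$$
\hat K^{-2s}+\frac{\hat K}{\hat a^2N(\hat K)}\le\max(1,\kappa/\hat a^2)\,R\le C_\epsilon R.
$$
By (B.8), outside a further event of probability $\epsilon$,
$$
|\check a-a|\le\|F\|\le C_\epsilon'\hat a\sqrt R\le\hat a/4,
$$
provided $\eta_\epsilon$ is small. Then $\check a\ge\hat a/4$ and $\hat R\le16C_\epsilon R$. The exceptional events have total probability at most $3\epsilon+C/\log n$. ∎

The value of $l_*$ was used only in (B.12), to make $|l_0-l_*|$ small relative to $\sqrt{n\kappa}$. For any $l_*\in[0,(2/5)\log_2n]$ we have $|l_0-l_*|\le C\log n$, which proves the claim in Section 4.

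### B.4. Proof of Theorem 2

Write $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. This quantity is jointly convex and is subadditive over product measures.

**Lemma 3.** *Let $Q_{\mathbf u}$ be the equal mixture of $\mathcal N(\mathbf u,I)$ and $\mathcal N(-\mathbf u,I)$. In any dimension, with an absolute constant $C$,*
$$
H^2(Q_{\mathbf u},Q_{\mathbf u'})\le C\min(1,|\mathbf u|^2+|\mathbf u'|^2)\,|\mathbf u-\mathbf u'|^2.
$$

*Proof.* Convexity gives $H^2\le|\mathbf u-\mathbf u'|^2/4$, so we may assume $|\mathbf u|,|\mathbf u'|\le1$. Put $\mathbf v=\mathbf u'-\mathbf u$ and $\mathbf u_x=\mathbf u+x\mathbf v$ for $x\in[0,1]$.

The density of $Q_{\mathbf u_x}$ relative to $\mathcal N(0,I)$ is $e^{-|\mathbf u_x|^2/2}\cosh(\mathbf u_x^\top\mathbf y)$. Its score in $x$ is
$$
(\mathbf v^\top\mathbf y)\tanh(\mathbf u_x^\top\mathbf y)-\mathbf v^\top\mathbf u_x .
$$
Using $|\tanh w|\le|w|$ and Gaussian fourth moments, the Fisher information is at most $C|\mathbf v|^2|\mathbf u_x|^2$. Finally, $H^2$ is at most one quarter of the integral of this information over $[0,1]$. ∎

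**Reduction to neighboring hypotheses.** Let $\varphi(x)=\sin^{2d}(\pi x)\sin(2\pi x)$. This is a trigonometric polynomial of period one, degree $d+1$ and mean zero. Let $\varphi_{K,a}(x)$ equal $\varphi(Kx)$ on the $a$th of $K$ equal cells and zero elsewhere.

The function $\varphi$ vanishes to order $2d+1$ at the integers. Hence, for $\omega\in\{\pm1\}^K$ and $s\le d$, the function $\delta\sum_a\omega_a\varphi_{K,a}$ has Hölder norm of order $s$ at most $C_d\delta K^s$.

We use Assouad's argument (Tsybakov (2009), Chapter 2) in the following form. Suppose that the target is a fixed function plus $\delta\sum_a\omega_a\varphi_{K,a}$, and that laws whose $\omega$ differ in one sign satisfy $H^2\le1/4$. These laws may be mixtures over a nuisance parameter. Then every estimator satisfies
$$
\sup P\{\text{squared error}\ge\delta^2\|\varphi\|^2/8\}\ge1/7. \tag{B.13}
$$
Indeed, neighboring laws have total variation distance at most $1/2$. Under the uniform prior, any rule therefore gets each sign wrong with probability at least $1/4$, and so gets at least $K/8$ signs wrong with probability at least $1/7$. Apply this to the signs of the estimator's coefficients on the $\varphi_{K,a}$, after subtracting the fixed function. Each wrong sign costs at least $\delta^2\|\varphi\|^2/K$.

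Given $(s,\theta,\kappa)$, let $K$ be the least positive integer with $K^{-2s}\le K/\{\kappa N(K^\theta)\}$. Put $\delta=c_1K^{-s}$, where $c_1\le1$ is a small constant. If $K>1$, minimality gives $R(s,\theta,\kappa)\le2(K-1)^{-2s}$. Thus, in all cases,
$$
\delta^2\ge c\,c_1^2R(s,\theta,\kappa),\qquad \delta^2\kappa N(K^\theta)/K\le c_1^2. \tag{B.14}
$$

**The errors.** Let the times be independent and uniform. Divide $[0,1]$ into $\bar K$ equal blocks. For $t$ in block $a$, put
$$
U_i(t)=\xi_i+\sum_{l=1}^{d+1}\{\xi_{ial}\cos(2\pi l\bar Kt)+\xi'_{ial}\sin(2\pi l\bar Kt)\}.
$$
Let $\varepsilon_{ij}=u_\phi+U_i(t_{ij})+e_{ij}$. All the $\xi$, $\xi'$ and $e$ are independent standard normal variables, independent of the design.

Given $Z_{ij}$, the error is $\mathcal N(u_\phi,d+3)$, whatever $\bar K$ is. The map $x\mapsto\mathrm E\phi\{\mathcal N(x,d+3)\}$ is smooth, has positive derivative, and takes both signs. Choose $u_\phi$ to be its zero, so that M1 holds. Assumption M2 also holds, because $\phi$ grows at most linearly and, by monotonicity,
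$$
\mathrm E\{\phi(\varepsilon_{ij}+u)-\phi(\varepsilon_{ij})\}^2\le C|\mathrm E\phi(\varepsilon_{ij}+u)|\le C|u|\qquad(|u|\le1).
$$

Given the design, the responses of subject $i$ have covariance $\Omega_i=I+B_iB_i^\top$. The columns of $B_i$ are the basis functions of $U_i$ evaluated at the visit times. We whiten the responses by subtracting $u_\phi$ and multiplying by $\Omega_i^{-1/2}$, and we use
$$
|\Omega_i^{-1/2}B_i\mathbf c|\le|\mathbf c|. \tag{B.15}
$$

**Part (i).** Choose $K$ and $\delta$ for $(s_k,1,\kappa)$. Put $\bar K=K$ and $L=\lfloor\sigma^{-1/r_k}\rfloor$. Let the covariates be independent, uniform and time-invariant. Set $\alpha_0=0$, and set $\alpha_{k'}=1$ and $\beta_{k'}=0$ for $k'\notin\{0,k\}$. Let
$$
\alpha_k=1+\delta\sum_{a=1}^K\omega_a\varphi_{K,a},\qquad \beta_k=\frac\sigma{\|\varphi\|}\sum_{b=1}^L\zeta_b\varphi_{L,b},\qquad\zeta\in\{\pm1\}^L.
$$
All these models belong to $\mathcal P_\sigma$. Let $P_\omega$ be the law of the data averaged over uniform $\zeta$.

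Let $\mathcal S_b$ be the set of subjects whose $k$th covariate lies in the $b$th of the $L$ cells. Given the design, the whitened responses from different $\mathcal S_b$ are independent under $P_\omega$, with laws $Q_{\mathbf u_b^\omega}$. The function $\alpha_k$ is a combination of the basis functions of $U_i$, with squared coefficient norm at most $1+CK\delta^2\le C$. By (B.15),
$$
|\mathbf u_b^\omega|^2\le C\sigma^2|\mathcal S_b|.
$$

Suppose that $\omega$ and $\omega'$ differ only at $a$. Let $V_{ia}$ indicate that subject $i$ has a visit in time cell $a$. The mean of subject $i$ changes only if $V_{ia}=1$, so (B.15) gives
$$
|\mathbf u_b^\omega-\mathbf u_b^{\omega'}|^2\le C\sigma^2\delta^2\sum_{i\in\mathcal S_b}V_{ia}.
$$

The times are independent of the covariates. Moreover, $\mathrm EV_{ia}\le\min(n_i,K)/K$ and $\mathrm E(|\mathcal S_b|\mid i\in\mathcal S_b)\le1+n/L$. Lemma 3 and Jensen's inequality yield
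$$
H^2(P_\omega,P_{\omega'})\le C\delta^2\kappa'\frac{N(K)}K,\qquad\kappa'=\sigma^2\min\{1,\sigma^2(1+n/L)\}.
$$

If $L\le n$, then $L\ge\sigma^{-1/r_k}/2$ gives $\kappa'\le4\kappa$, and (B.14) gives $H^2\le Cc_1^2$. If $L>n$, then $\sigma\le\sigma^{1/r_k}<1/n$, so $\kappa,\kappa'\le1/n$. In this case $K=1$, and again $H^2\le Cc_1^2$. For small $c_1$, (B.13) and (B.14) prove (i).

**Part (ii).** Fix $\zeta$, and choose $K$ and $\delta$ for $(s_k,1,\sigma^2)$. The conditional laws are now Gaussian, and the same bound on the change in means gives $H^2\le C\delta^2\sigma^2N(K)/K\le Cc_1^2$. This proves the lower bound.

For the upper bound, run Step III(c) with $g=(\beta_k-\int\beta_k)/\sigma$, choosing $\hat K$ from $\hat a=\sigma$. Then $a=\hat a$, and the first and last parts of Section B.3 apply with $\kappa=\sigma^2$.

**Part (iii).** Take $\alpha_k=1$ in the same construction. By (B.15), changing one $\zeta_b$ gives $H^2\le C\sigma^2n/L\le Cn\sigma^{2+1/r_k}$. Apply (B.13) to $\beta_k$, with $L$ cells and $\delta=\sigma/\|\varphi\|$. ∎

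### B.5. Proof of Theorem 3

**Part (i).** The histogram satisfies $\int\hat f_k=1$ and $\mathrm E\|\hat f_k\|^2\le C$. Because $\beta_k$ is Lipschitz, $\int\beta_k\hat f_k$ differs by at most $C_0n^{-1/2}$ from the average of the independent centered variables $\beta_k(x_{i1k})$, $i\in\mathcal I_1$. Hence $\int\beta_k\hat f_k=O_p(n^{-1/2})$.

For $\hat\beta_k$, the function $\mu$ is $\beta_k$ plus a constant. Therefore
$$
\hat\beta_k-\beta_k=(\hat\mu-\mu)-\int(\hat\mu-\mu)\hat f_k-\int\beta_k\hat f_k.
$$
For $\hat\alpha_0$, we have $\|g\|=O_p(1)$ and $\mu=\alpha_0+\sum_k\alpha_k\int\beta_k\hat f_k$. Both bounds follow from (B.1), (B.4) and $K/N(K^\theta)\ge1/n$.

**Part (ii).** We use the errors of Section B.4, with $\alpha_k=1$ for all $k\ge1$. Each of $\alpha_0,\beta_1,\dots,\beta_p$ is zero, except for the target, which is $\delta\sum_a\omega_a\varphi_{K,a}$. Choose $K$ and $\delta$ as in (B.14), for $(s_0,1,1)$ or $(r_k,\theta,1)$. Unless specified otherwise, the covariates are independent, uniform and time-invariant. By (B.13) and (B.14), it suffices to show $H^2\le C\delta^2N(K^\theta)/K$ for neighboring hypotheses.

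For $\alpha_0$, take $\bar K=K$. Then (B.15) gives $H^2\le C\delta^2\sum_i\mathrm EV_{ia}\le C\delta^2N(K)/K$.

For $\beta_k$ with $\theta=0$, take $\bar K=1$. Changing one sign shifts the mean of a subject by a constant of size at most $2\delta$, and does so with probability at most $1/K$. Thus $H^2\le C\delta^2n/K$.

For $\theta>0$, take $\bar K=\lceil K^\theta\rceil$. For $t$ in block $a$, put
$$
X_{ik}(t)=\frac{\iota_{ia}-1+\operatorname{frac}(\bar Kt+O_i)}K .
$$
Here the $\iota_{ia}$ are uniform on $\{1,\dots,K\}$ and the $O_i$ are uniform on $[0,1]$, all independent. Each $Z_{ij}$ is then uniform.

A second visit falls in the same block as a given visit with probability $1/\bar K$, and its covariate is then uniform on one cell. Otherwise its covariate is uniform on $[0,1]$. The probability in (2.2) is therefore at most
$$
\min(1,K|I|)/\bar K+|I|\le2|I|^\theta,
$$
so $x_k$ has exponent $\theta$.

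Reveal the $\iota_{ia}$ and $O_i$ to the statistician. Changing $\omega_b$ alters the mean by $\pm2\delta\varphi(\bar Kt+O_i)$ on each block with $\iota_{ia}=b$. On such a block, this is a combination of the basis functions of $U_i$ with squared coefficient norm at most $C\delta^2$. Subject $i$ visits at most $\min(n_i,\bar K)$ blocks, and each has $\iota_{ia}=b$ with probability $1/K$. By (B.15),
$$
H^2\le C\delta^2N(\bar K)/K\le C\delta^2N(K^\theta)/K. \qquad∎
$$
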